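# A Lower Bound on the Output Alphabet Size for Computing the LM Rate over All QAM Input Distributions, and Its Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn-type algorithms compute the LM rate of a Gaussian channel after replacing its output by $N$ points, at a cost of order $MN$ per iteration for $M$ input symbols. Existing analyses count the iterations and take $N$ as given. In this work, we determine how large $N$ must be. We consider the planar channel $Y=HX+Z$ with a fixed matrix $\|H\|\le1$, a nearest neighbor decoder that ignores $H$, and square $M$-QAM with a fixed ratio of minimum distance to noise level. A discretization is required to have Gaussian-type tails and to preserve the LM rate within $\varepsilon$ for every input distribution. Suppose that $H$ is not symmetric and has a positive definite symmetric part, as for any phase offset $0<|\theta|<\pi/2$. Then the least possible $N$ is $\Theta(M^2\log^2(1/\varepsilon))$ for $e^{-M}\le\varepsilon\le M^{-3}$. The lower bound allows the points and their probabilities to be tailored to the channel, and a uniform grid attains it. Without mismatch, $O(M\log^3(1/\varepsilon))$ points suffice in the same range. The upper bound under mismatch rests on a bound for the optimal Lagrange multiplier that is independent of $M$ and of the input distribution.

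**Index Terms:** Discretization, LM rate, mismatched decoding, optimal transport, Sinkhorn algorithm.

## I. Introduction

The Shannon capacity presumes a decoder that is matched to the channel. A receiver with an uncorrected phase offset or gain imbalance works with an inaccurate metric instead, and its performance is commonly measured by the LM rate, an achievable rate of constant-composition codes [1]–[3].

Ye et al. [4] and Wu et al. [5] cast the LM rate as a constrained optimal transport problem and solved it by a Sinkhorn-type algorithm, for which [5] gives a sub-linear convergence rate. On a Gaussian channel, their method first replaces the output plane by a uniform grid of $N$ points. With $M$ input symbols, each iteration then takes order $MN$ operations. The main experiments of [5] use $N=250{,}000$ for $M\le256$. Chen et al. [6] keep one such grid fixed while they optimize the input distribution. These works do not analyze the discretization error.

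The number of iterations of Sinkhorn-type methods has received further study [7]–[9], while the work on output points concerns other quantities. Gauss–Hermite rules with few nodes per symbol are standard for mutual information and bit-wise rates on the AWGN channel [10]. The mutual information lost by degrading an arbitrary channel to $N$ letters obeys a known optimal power law [11]. Neither line of work gives a lower bound for the LM rate, and we know of no earlier one. Experience with mutual information suggests that a better rule could reduce $N$ to $M$ times a logarithmic factor.

In this work, we show that this is impossible when one discretization must serve all input distributions. We study the channel $Y=HX+Z$ of [5] with square QAM and a signal-to-noise ratio (SNR) proportional to $M$. Among discretizations with Gaussian-type tails and worst-case error at most $\varepsilon$, the least $N$ behaves as follows.

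| Accuracy | $H=I$ | Fixed $H\ne H^\top$ with $H+H^\top\succ0$, $\Vert H\Vert\le1$ |
|---|---|---|
| $M^{-2}\le\varepsilon\le1$ | $O(M\log^3M)$ | $\Omega(M\varepsilon^{-1/2})$ |
| $e^{-M}\le\varepsilon\le M^{-3}$ | $O(M\log^3(1/\varepsilon))$ | $\Theta(M^2\log^2(1/\varepsilon))$ |

Thus, at $\varepsilon=M^{-3}$, an arbitrarily small fixed phase offset squares the dependence on $M$, up to logarithms. All upper bounds in the table come from uniform grids. In the lower right entry, a suitably tuned grid of the kind used in [5] can therefore be improved by at most a constant factor.

The obstruction comes from optimal transport. A non-symmetric linear map is not cyclically monotone [12], and for rotations the violating cycles are regular polygons [13]. Along such a cycle, the transport potentials can assign each noisy output cloud to distant symbols. The dual integrand then has folds of width $M^{-1/2}$ in the middle of a cloud. We show that every accurate discretization must resolve these folds. The argument borrows the comparison of risk sets from decision theory [14], Gumbel's bivariate logistic law [15], and deconvolution kernels [16]. The upper bound uses the classical analysis of the trapezoidal rule [17]. Its main difficulty is to bound the Lagrange multiplier uniformly in $M$, whereas [5, Remark 2] only assumes that the multiplier is finite.

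Section II fixes the model, and Section III rewrites the LM rate in terms of risks. Section IV proves the lower bound, Section V proves the upper bounds, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminary

### A. Notations

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $e_1,e_2$ are the coordinate vectors of $\mathbb R^2$. We write $\varphi$ for the standard normal density in one or two dimensions, $Q$ for the Gaussian tail function, and $\mathrm{Ent}(P)$ for entropy. Also, $[t]_+=\max\{t,0\}$ and $\mathrm{sp}(t)=\log(1+e^t)$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $\delta,H,K$ introduced below.

### B. LM Rate

Signals are measured in units of the noise standard deviation. The channel $W$ and the decoding metric are
$$Y=HX+Z,\qquad Z\sim\mathcal N(0,I_2),\qquad d(x,y)=\|y-x\|^2 .$$
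The input alphabet $\mathcal X$ is the centered square QAM constellation with $M\ge4$ points and minimum distance $\delta$. For the uniform input, the SNR in the sense of [5] equals $\delta^2(M-1)/12$.

**Assumption 1:** The distance $\delta$ and the matrix $H$ are fixed, and $\|H\|\le1$.

**Assumption 2:** $H+H^\top$ is positive definite and $H\ne H^\top$.

Assumption 1 is in force throughout, while Assumption 2 is used only for the lower bound. In [5], $H$ is the product of $\mathrm{Diag}(1,\eta)$, $0<\eta\le1$, and a rotation by $\theta$. Assumption 2 then holds if $0<|\theta|<\pi/2$ and $(1-\eta)|\tan\theta|<2\sqrt\eta$. This includes all four pairs $(\eta,\theta)$ tested there.

For an input distribution $P$ and a channel $U$ with outputs in $\mathbb R^2$, we use the dual form of the LM rate [2], [3], [5, Prop. 1]:
$$I_{\rm LM}(P,U)=\sup_{\zeta\ge0,\ a(\cdot)}\mathbb E\log\frac{e^{a(X)-\zeta d(X,Y)}}{\sum_{x}P(x)e^{a(x)-\zeta d(x,Y)}} .\tag{1}$$
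For finite outputs, this equals the value of the transport problem solved in [5]. For $W$, we take (1) as the definition.

### C. Output Discretization

Fix $K\ge3$. A *discretization of size $N$* is a channel $V$ from $\mathcal X$ to distinct points $y_1,\dots,y_N\in\mathbb R^2$ such that
$$\sum_{j}V(y_j|x)\,e^{\|y_j-Hx\|^2/4}\le K\quad\text{for all }x\in\mathcal X .\tag{2}$$
The corresponding expectation under $W$ equals $2$, so (2) only asks that the discrete noise retain Gaussian-type tails. The points and probabilities may depend on $M,\delta,H$ and the target accuracy in any way.

We call $V$ *$\varepsilon$-accurate* if
$$|I_{\rm LM}(P,V)-I_{\rm LM}(P,W)|\le\varepsilon\quad\text{for every }P\text{ on }\mathcal X .$$
The least size of an $\varepsilon$-accurate discretization is denoted by $N^*(M,\varepsilon)$.

The *uniform grid* with spacing $h$ and half-width $R_0$ is the rectangular rule with normalized rows:
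$$V(y|x)=h^2\varphi(y-Hx)/Z_x,\qquad y\in h\mathbb Z^2\cap[-R_0,R_0]^2 .\tag{3}$$

## III. The LM Rate in Risk Formulation

Let $S\subset\mathcal X$ contain the support of $P$. For $\mathbf a\in\mathbb R^S$ and $\lambda\ge0$, define the score, the loss and the risk of $x\in S$ by
$$f_x(y)=a_x+\lambda\langle x,y\rangle,\qquad \ell_x(y)=\log\sum_{x'\in S}e^{f_{x'}(y)-f_x(y)},\qquad u_x^U(\mathbf a,\lambda)=\int\ell_x\,\mathrm dU(\cdot|x).$$
Each risk is non-negative and jointly convex in $(\mathbf a,\lambda)$. The substitution $\lambda=2\zeta$, $a_x=a(x)+\log P(x)-\zeta\|x\|^2$ turns (1) into
$$I_{\rm LM}(P,U)=\mathrm{Ent}(P)-J^U(P),\qquad J^U(P)=\inf_{\mathbf a,\ \lambda\ge0}\ \sum_{x\in S}P(x)u_x^U(\mathbf a,\lambda).\tag{4}$$
Symbols outside the support do not affect the infimum, since their $a_x$ can be sent to $-\infty$.

Accuracy for all input distributions allows the two channels to be compared symbol by symbol.

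**Lemma 1:** Suppose $|J^V(P)-J^W(P)|\le\varepsilon$ for all $P$ supported in $S$, where $\varepsilon>0$. Let $(U,U')$ be $(W,V)$ or $(V,W)$. Then for every $(\mathbf a,\lambda)$ there is $(\mathbf a',\lambda')$ with
$$u_x^{U'}(\mathbf a',\lambda')\le u_x^U(\mathbf a,\lambda)+2\varepsilon\quad\text{for all }x\in S.$$

See Appendix A for the proof.

## IV. Lower Bound on the Number of Output Points

**Theorem 1:** Under Assumptions 1 and 2,
$$N^*(M,\varepsilon)\ge\begin{cases}c\,M\varepsilon^{-1/2}, & M^{-2}\le\varepsilon\le1,\\[2pt] c\,M^2\log^2\dfrac{2}{M^2\varepsilon}, & e^{-M}\le\varepsilon\le M^{-2}.\end{cases}$$

Three lemmas prepare the proof. Lemma 2 constructs a cycle of symbols. Lemma 3 converts accuracy of the LM rate into accuracy of a family of integrals. Lemma 4 deduces that no output point can carry much probability.

### A. The Test Constellation

**Lemma 2:** Under Assumption 2, there are an integer $n\ge3$ and a symmetric positive definite matrix $G$ such that $GH$ is similar to the rotation by $2\pi/n$.

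See Appendix B for the proof.

The points $p_j=(GH)^je_1$, $j\in\mathbb Z_n$, are distinct and nonzero. Add the center $p_*=0$, and define successors by $j^+=j+1$ and $*^+=*$. The function
$$\Phi(x,y)=\langle x,y\rangle-\tfrac12\langle x,G^{-1}x\rangle$$
is maximized in $x$ only at $Gy$, and $GHp_j=p_{j^+}$. By continuity there is a constant $\rho\in(0,1)$ such that
$$\Phi(x',y)-\Phi(x'',y)\ge3\rho s^2\tag{5}$$
whenever $\|y-sHp_j\|\le2\rho s$, $\|x'-sp_{j^+}\|\le\rho s$, and $\|x''-sp_l\|\le\rho s$ with $l\ne j^+$. By homogeneity, one $\rho$ works for every scale $s>0$.

Choose a point $o\in\mathcal X$. Translating inputs by $-o$ and outputs by $-Ho$ preserves (2) and only reparametrizes $\mathbf a$. We may therefore take $o=0$ and $\mathcal X\subset\delta\mathbb Z^2$.

Let $x_j$ be a lattice point nearest to $sp_j$. Let $\rho'\le\rho/2$ be a small positive constant, and put $D=\delta\lceil\rho's/\delta\rceil$. The test constellation $S$ is the union of the clusters
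$$\mathcal C_*=\{0,\delta e_1\},\qquad \mathcal C_1=\{v_1,v_2,v_3\},\qquad \mathcal C_j=\{x_j\}\quad(j\in\mathbb Z_n\setminus\{1\}),$$
where $v_1=x_1+De_1$, $v_2=x_1+De_2$ and $v_3=x_1$. For $s$ at least a large constant $s_0$, each $\mathcal C_j$ lies within $\rho s$ of $sp_j$.

Scores proportional to $\Phi$ assign the outputs of each cluster to its successor. Hence $v_1,v_2,v_3$ compete inside the output cloud of $x_0$. The central pair will determine the multiplier.

For $U\in\{W,V\}$, let $m_x$ be the mean of $U(\cdot|x)$, and let $Y\sim U(\cdot|x_0)$. With $x_n=x_0$, define
$$T_i=\langle v_i-x_0,Y\rangle+\langle x_2-v_i,m_{v_i}\rangle+\sum_{j=2}^{n-1}\langle x_{j+1}-x_j,m_{x_j}\rangle,$$
$$\Psi^U(\mathbf w,\lambda)=\mathbb E\log\sum_{i=1}^3e^{w_i+\lambda T_i},\qquad \mathbf w\in\mathbb R^3 .$$

### B. Analysis of the Discretization Size

**Lemma 3:** Let $\rho'$ be sufficiently small, $s\ge s_0$ and $S\subset\mathcal X$. Let $V$ be $\varepsilon$-accurate with $\varepsilon\le s^{-4}$. Then there are $\lambda_W,\lambda_V\in[c_0,C_0]$ such that
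$$|\Psi^V(\mathbf w,\lambda_V)-\Psi^W(\mathbf w,\lambda_W)|\le Cs^2\big(\varepsilon+e^{-cs^2}\big)\quad\text{for }\|\mathbf w\|_\infty\le R:=c_0\rho s^2/2 .$$
The positive constants $c_0,C_0$ do not depend on $\rho'$.

See Appendix C for the proof.

**Lemma 4:** Under the hypotheses of Lemma 3, with $\rho'$ a sufficiently small constant,
$$\max_jV(y_j|x_0)\le\frac{C}{s^2L_s^2},\qquad L_s=\min\Big\{\log\frac{2}{s^4\varepsilon},\ s^2\Big\}.$$

See Appendix D for the proof.

*Proof of Theorem 1:* Let $V$ be $\varepsilon$-accurate of size $N$. Let $\mathcal B_x$ be the closed disc of radius $2\sqrt{\log 2K}$ about $Hx$. By (2) and Markov's inequality, $V(\mathcal B_x|x)\ge1/2$. Since $H$ is invertible, each point of the plane lies in at most $C$ of these discs. In particular, $N\ge cM$.

Set $s=\min\{c_1\sqrt M,\varepsilon^{-1/4}\}$ for a small constant $c_1\le1$. If $s<s_0$, the applicable expression in the theorem is $O(M)$, and $N\ge cM$ proves the claim.

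Suppose $s\ge s_0$. There are at least $cM$ points $o\in\mathcal X$ with $\|o\|_\infty\le\delta\sqrt M/8$. For each of them, the test constellation centered at $o$ lies in $\mathcal X\cap[-\delta\sqrt M/4,\delta\sqrt M/4]^2$. Lemma 4 then shows that $\mathcal B_{o+x_0}$ contains at least $cs^2L_s^2$ output points. By bounded overlap,
$$N\ge cMs^2L_s^2 .$$
If $\varepsilon\ge M^{-2}$, then $s\ge c_1\varepsilon^{-1/4}$ and $L_s\ge\log2$. If $e^{-M}\le\varepsilon\le M^{-2}$, then $s=c_1\sqrt M$ and $\log(2/(M^2\varepsilon))\le M$, so $L_s\ge c_1^2\log(2/(M^2\varepsilon))$. Both bounds follow. ∎

**Remark 1:** Every test symbol has energy at most $\delta^2M/8\le\delta^2(M-1)/6$. Hence Theorem 1 holds even if accuracy is required only for inputs whose average power is at most that of the uniform input. One may also require $P>0$, as in [5]. Indeed, $J^U$ is concave and upper semicontinuous, so it is continuous on the segment from any $P$ to the uniform input.

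## V. Accuracy of the Uniform Grid

### A. Property of the Optimal Multiplier

The loss $\ell_x$ can have folds of width $1/(\lambda\,\mathrm{diam}\,\mathcal X)$. To match Theorem 1, we therefore need a bound on $\lambda$ that does not grow with $M$. The next lemma shows that a large multiplier can be halved while every risk decreases.

**Lemma 5:** Let $S\subset\mathbb R^2$ be finite with pairwise distances at least $\delta$, and let $\|H\|\le1$. There is $\lambda_0$, depending only on $\delta$, such that for every $\lambda\ge\lambda_0$ and every $\mathbf a$ there is $\mathbf a'$ with
$$u_x^W(\mathbf a',\lambda/2)\le u_x^W(\mathbf a,\lambda)-\tfrac14\min\{1,u_x^W(\mathbf a,\lambda)\}\quad\text{for all }x\in S .$$

See Appendix E for the proof. In particular, for $W$ the infimum in (4) may be restricted to $\lambda\le\lambda_0$, for every input distribution on every $\delta$-separated constellation.

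### B. Analysis of the Discretization Error

**Theorem 2:** Under Assumption 1, let $0<\varepsilon\le1$ and $L=\log(2M/\varepsilon)$. Consider the grid (3) with $R_0=C\sqrt{M+L}$.

1. The spacing $h=c/(\sqrt M\,L)$ gives an $\varepsilon$-accurate discretization. Hence $N^*(M,\varepsilon)\le CM(M+L)L^2$.
2. If $H=I$, so does the spacing $h=cL^{-3/2}$. Hence $N^*(M,\varepsilon)\le C(M+L)L^3$.

The proof uses the following form of the classical trapezoidal estimate.

**Lemma 6:** Let $f(y)=\log\sum_ke^{\beta_k+\langle z_k,y\rangle}$, where the sum is finite, $\|z_k\|\le A$ and $A\ge1$. Suppose that $[-R_0,R_0]^2$ contains the disc of radius $r\ge C$ about each $Hx$, and that $Ah\le c$. Then the grid (3) satisfies (2), $Z_x\in[1/2,2]$, and
$$\Big|\int f\,\mathrm dV(\cdot|x)-\int f\,\mathrm dW(\cdot|x)\Big|\le CA\big(e^{-1/(Ah)}+e^{-r^2/4}\big).$$

See Appendix F for the proof.

*Proof of Theorem 2:* Fix $P$, let $S$ be its support, and take $r=C\sqrt L$.

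*Part 1.* Put $E^U(\lambda)=\inf_{\mathbf a}\sum_xP(x)u_x^U(\mathbf a,\lambda)$, a convex function, and let $\varepsilon_1=c(\varepsilon/M)^2$. For $\lambda\le\lambda_0$, Lemma 6 applies to every $\ell_x$ with $A=C\sqrt M$. With suitable constants in $h$ and $r$, it gives
$$|E^V-E^W|\le\varepsilon_1\quad\text{on }[0,\lambda_0].$$
By Lemma 5, $J^W=\inf_{[0,\lambda_0]}E^W$. Thus $J^V\le J^W+\varepsilon_1$. For the reverse inequality we distinguish two cases.

First, suppose $E^W(\lambda_0)-E^W(\lambda_0/2)\ge2\varepsilon_1$. Then $E^V(\lambda_0)\ge E^V(\lambda_0/2)$, so $E^V$ is nondecreasing beyond $\lambda_0$. Hence $J^V\ge J^W-\varepsilon_1$.

Second, suppose this difference is less than $2\varepsilon_1$. Let $\mathbf a$ attain $E^W(\lambda_0)$, and denote its risks by $u_x$. A minimizer exists because $u_x\ge\max_{x'}a_{x'}-a_x-CM$ and the risks are invariant under a common shift of $\mathbf a$. Lemma 5 gives
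$$\sum_xP(x)\min\{1,u_x\}\le8\varepsilon_1 .$$
Stationarity in $a_x$ reads $P(x)=\mathbb E\,e^{-\ell_x(Y)}$, where $Y$ is the channel output under $P$. Since $\ell_x$ is $A$-Lipschitz and $\|Y-Hx\|\le C\sqrt M+\|Z\|$, we obtain $u_x\le\log(1/P(x))+CM$.

The symbols with $u_x>1$ have total probability at most $8\varepsilon_1$. Using $p\log(1/p)\le\sqrt p$, we conclude that $J^W\le CM\sqrt{\varepsilon_1}\le\varepsilon$. As $J^V\ge0$, this proves Part 1.

*Part 2.* Let $H=I$. By Gibbs' inequality, (4) is minimized when $e^{-\ell_x(y)}$ is the true posterior. This happens at $\lambda=1$ and $a_x=\log\tilde P(x)-\|x\|^2/2$, where $\tilde P=P$ for $W$ and $\tilde P(x)=P(x)/Z_x$ for $V$. It suffices to bound $\sum_xP(x)|u_x^V-u_x^W|$ at these two points. At either one,
$$\ell_x(x+z)=\log\sum_{x'}\frac{\tilde P(x')}{\tilde P(x)}e^{\langle x'-x,z\rangle-\|x'-x\|^2/2}\le\log\frac4{P(x)}+\frac{\|z\|^2}2 .$$
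Let $\tilde\ell_x$ retain only the terms with $\|x'-x\|\le4r$. Then $0\le\tilde\ell_x\le\ell_x$, and $\ell_x-\tilde\ell_x\le4e^{-4r^2}/P(x)$ for $\|z\|\le r$. By (2), replacing $\ell_x$ with $\tilde\ell_x$ changes the $P$-averaged risk by at most $CMe^{-r^2/8}$ under either channel. Applying Lemma 6 to $\tilde\ell_x$ with $A=4r$ yields
$$|J^V-J^W|\le CMe^{-r^2/8}+Cr\big(e^{-1/(4rh)}+e^{-r^2/4}\big)\le\varepsilon .\qquad∎$$

For $e^{-M}\le\varepsilon\le M^{-3}$, both $L$ and $\log(2/(M^2\varepsilon))$ are of order $\log(1/\varepsilon)\le M$. The two theorems therefore meet.

**Corollary 1:** Under Assumptions 1 and 2, for $e^{-M}\le\varepsilon\le M^{-3}$,
$$cM^2\log^2(1/\varepsilon)\le N^*(M,\varepsilon)\le CM^2\log^2(1/\varepsilon),$$
and the upper bound is attained by a uniform grid.

**Remark 2:** In this range, one iteration of [5, Algorithm 1] on an $\varepsilon$-accurate discretization takes $\Omega(M^3\log^2(1/\varepsilon))$ operations, since it processes the full $M\times N$ kernel. In the unit-power normalization of [5], the noise level $\sigma_Z$ is of order $M^{-1/2}$. The spacing in Part 1 of Theorem 2 is then of order $\sigma_Z^2/L$, compared with $\sigma_Z/L^{3/2}$ in the matched case.

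## VI. Conclusion

We studied how many output points are needed to preserve the LM rate of square QAM for all input distributions, at an SNR proportional to $M$ and under the tail condition (2). First, a fixed distortion satisfying Assumption 2 forces order $M^2\log^2(1/\varepsilon)$ points when $e^{-M}\le\varepsilon\le M^{-3}$. Second, a uniform grid attains this order, because the optimal multiplier is bounded independently of the constellation size. Third, the matched channel needs only $O(M\log^3(1/\varepsilon))$ points in the same range.

The lower bound is a worst-case statement. It does not apply to a discretization designed for one input distribution, such as the uniform one. The constants are not optimized, so the results do not assess the particular value of $N$ used in [5]. We have not determined the exact order of $N^*$ for $\varepsilon\ge M^{-2}$ or for $\log(1/\varepsilon)\gg M$.

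## Appendix

### A. Proof of Lemma 1

The set of vectors in $\mathbb R^S$ that dominate $(u_x^{U'}(\mathbf a',\lambda'))_x$ for some $(\mathbf a',\lambda')$ is convex and closed under increasing any coordinate. Suppose it does not contain $(u_x^U(\mathbf a,\lambda)+2\varepsilon)_x$. A separating hyperplane then has a non-negative normal, which we normalize to a distribution $P$. This gives $J^{U'}(P)\ge J^U(P)+2\varepsilon$, a contradiction. ∎

### B. Proof of Lemma 2

Let $H_0=(H+H^\top)/2$. Since $\det H=\det H_0+(H_{12}-H_{21})^2/4$, the number $\kappa=(\det H_0/\det H)^{1/2}$ lies in $(0,1)$. Choose $n\ge3$ with $\cos(2\pi/n)\ge\kappa$, and $t>0$ with $\kappa(t+1/t)=2\cos(2\pi/n)$. Set
$$G=\kappa H_0^{-1/2}\,\mathrm{Diag}(t,1/t)\,H_0^{-1/2}.$$
Then $\det(GH)=1$ and $\mathrm{tr}(GH)=\mathrm{tr}(GH_0)=2\cos(2\pi/n)$. Hence the eigenvalues of $GH$ are $e^{\pm2\pi\mathrm i/n}$. ∎

### C. Proof of Lemma 3

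Write $\tilde\varepsilon=\varepsilon+e^{-cs^2}$. All estimates below are uniform in small $\rho'$.

*Step 1: Dependence on $\lambda$.* By (2), $\|m_x-Hx\|\le C$. The mean of $T_i$ is the sum of $\Phi(x',m_x)-\Phi(x,m_x)$ over the edges $x\to x'$ of the cycle
$$x_0\to v_i\to x_2\to\dots\to x_{n-1}\to x_0,$$
because the quadratic terms cancel. By (5), $\mathbb ET_i\ge3\rho s^2$. Also $\mathbb E|T_i|\le Cs^2$.

The function $\Psi^U(\mathbf w,\cdot)$ is convex with a positive derivative at $0$. It is therefore nondecreasing on $[0,\infty)$. It is also $Cs^2$-Lipschitz, and
$$\Psi^U(\mathbf 0,\lambda)\ge3\rho s^2\lambda .\tag{6}$$

*Step 2: Reduction of the risks.* For $x\in\mathcal C_j$, keep in $\ell_x$ only the terms with $x'\in\mathcal C_{j^+}$. This decreases $\ell_x$. With $w_i=a_{v_i}-\lambda\langle x_2-v_i,m_{v_i}\rangle$, summing along the cycles and over the central pair gives
$$u^U_{x_0}+u^U_{v_i}+\sum_{j=2}^{n-1}u^U_{x_j}\ge\Psi^U(\mathbf w,\lambda)-w_i\quad(i=1,2,3),\qquad u^U_0+u^U_{\delta e_1}\ge B^U(\lambda).\tag{7}$$
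Here
$$B^U(\lambda)=\min_{\alpha}\Big\{\int\mathrm{sp}(\alpha+\lambda\delta\langle e_1,y\rangle)\,\mathrm dU(y|0)+\int\mathrm{sp}(-\alpha-\lambda\delta\langle e_1,y\rangle)\,\mathrm dU(y|\delta e_1)\Big\}.$$
The function $B^U$ is convex and $C$-Lipschitz, with $B^U(0)=2\log2$. The expression in braces is at least $|\alpha|-C\lambda$, so a minimizer satisfies $|\alpha|\le C(1+\lambda)$.

Conversely, let $\lambda$ lie in a fixed compact subinterval of $(0,\infty)$, and let $\|\mathbf w\|_\infty\le\rho\lambda s^2/2$. We claim that some $\mathbf a$ attains the four right-hand sides of (7) within $e^{-cs^2}$.

Take $a_x=-\frac\lambda2\langle x,G^{-1}x\rangle+\eta_x$. Choose $\eta_{\delta e_1}$ so that $a_{\delta e_1}-a_0$ is a minimizing $\alpha$, and set
$$\eta_{v_i}=w_i+\lambda(\gamma_i-\gamma_3),\qquad\gamma_i=\langle x_2-v_i,m_{v_i}\rangle+\tfrac12\langle v_i,G^{-1}v_i\rangle .$$
All other $\eta_x$ are zero. This reproduces $\mathbf w$ up to a common shift, which does not change $\Psi^U(\mathbf w,\lambda)-w_i$. Since $|\gamma_i-\gamma_3|\le C(\rho's^2+s)$, we have $|\eta_x|\le\rho\lambda s^2$ for all $x$.

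If $\|y-Hx\|\le\rho s$, then by (5) each discarded term of $\ell_x(y)$ is at most $e^{-\rho\lambda s^2}$ times a retained term. For other $y$, discarding changes $\ell_x$ by at most $C(s^2+s\|y-Hx\|)$. Since $|S|=n+4$, the claim follows from (2).

*Step 3: Transfer between the channels.* Apply Lemma 1 to the point just constructed for $U$, and then apply (7) to $U'$. We obtain $\lambda'$ and $\mathbf w'$ with $B^{U'}(\lambda')\le B^U(\lambda)+C\tilde\varepsilon$ and
$$\Psi^{U'}(\mathbf w',\lambda')+\max_i(w_i-w_i')\le\Psi^U(\mathbf w,\lambda)+C\tilde\varepsilon .$$
The left-hand side is at least $\Psi^{U'}(\mathbf w,\lambda')$. Thus, for each $(\mathbf w,\lambda)$ allowed in Step 2, there is $\lambda'\ge0$ with
$$B^{U'}(\lambda')\le B^U(\lambda)+C\tilde\varepsilon,\qquad\Psi^{U'}(\mathbf w,\lambda')\le\Psi^U(\mathbf w,\lambda)+C\tilde\varepsilon .\tag{8}$$

*Step 4: Choice of the multipliers.* Under $W$, the first output coordinate for the central pair is $\mathcal N(0,1)$ or $\mathcal N(\delta H_{11},1)$. By Gibbs' inequality, $B^W$ has its unique minimum at $\lambda=H_{11}>0$. Put $\lambda_W=H_{11}/2$ and $\beta=B^W(\lambda_W)$. Then $B^W(H_{11})<\beta<2\log2$, with gaps independent of $s$.

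Apply (8) with $U=W$, $\lambda=H_{11}$ and $\mathbf w=\mathbf 0$. Together with (6), it gives $\lambda''\le C$ with $B^V(\lambda'')\le\beta-c$. Let $\lambda_V$ be the least $\lambda$ with $B^V(\lambda)=\beta$. Then $\lambda_V\le\lambda''\le C$, and the Lipschitz bound gives $\lambda_V\ge c$. These bounds and $\lambda_W$ determine $[c_0,C_0]$.

By convexity, for both channels,
$$B^U(\lambda')\ge\beta+c(\lambda_U-\lambda')\quad\text{for }\lambda'\le\lambda_U .$$
Now apply (8) with $\lambda=\lambda_U$ and $\|\mathbf w\|_\infty\le R$. Its first inequality forces $\lambda'\ge\lambda_{U'}-C\tilde\varepsilon$. Its second inequality and Step 1 then give
$$\Psi^{U'}(\mathbf w,\lambda_{U'})\le\Psi^U(\mathbf w,\lambda_U)+Cs^2\tilde\varepsilon .$$
Taking both orders of $(U,U')$ completes the proof. ∎

### D. Proof of Lemma 4

Set $w_3=0$, write $w=(w_1,w_2)$, and let $F(w)=\Psi^V(\mathbf w,\lambda_V)-\Psi^W(\mathbf w,\lambda_W)$. Let $\mu^U$ be the law of $-\lambda_U(T_1-T_3,T_2-T_3)$. This vector equals $-\lambda_UDY$ plus a constant. Hence $\mu^V$ has atoms of masses $V(y_j|x_0)$, while $\mu^W$ has a density bounded by $C/s^2$.

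If $\|Y-Hx_0\|\le s$, then $|T_i-T_3|\le C(\rho's^2+s)$, with $C$ independent of $\rho'$. Fix $\rho'$ so small that $C_0$ times this bound is at most $R/4$ for $s\ge s_0$. By (2), both measures put mass at most $Ce^{-cs^2}$ outside $[-R/4,R/4]^2$.

Let $\mathcal D=-\partial_1\partial_2(\partial_1+\partial_2)$. Direct differentiation gives
$$\mathcal D\log(1+e^{w_1}+e^{w_2})=q(w):=\frac{2e^{w_1+w_2}}{(1+e^{w_1}+e^{w_2})^3}\le2e^{-\|w\|_\infty}.$$
Thus $\mathcal DF=q*\nu$ with $\nu=\mu^V-\mu^W$, and
$$\int_{\|w\|_\infty\ge R/2}|q*\nu|\,\mathrm dw\le Ce^{-cs^2}.\tag{9}$$
After the substitution $t_i=e^{w_i}$, Dirichlet's integral yields
$$\hat q(\omega):=\int q(w)e^{\mathrm i\langle\omega,w\rangle}\mathrm dw=\Gamma(1+\mathrm i\omega_1)\,\Gamma(1+\mathrm i\omega_2)\,\Gamma(1-\mathrm i\omega_1-\mathrm i\omega_2).$$
The function $1/\Gamma(1+\mathrm iz)$ is entire, and Stirling's formula bounds it by $Ce^{2|z|}$ on $|\mathrm{Im}\,z|\le1$. By Cauchy's estimates, $1/\hat q$ and its derivatives up to order four are bounded by $Ce^{C\|\omega\|}$.

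Fix $\psi(w)=\int\hat\psi(\omega)e^{\mathrm i\langle\omega,w\rangle}\mathrm d\omega$ with $\psi\ge0$, $\psi(0)=1$, and $\hat\psi$ smooth and supported in the unit disc. For an atom $w^0$ of $\mu^V$ and a bandwidth $b\ge1$, put
$$\psi_b(w)=\psi(b(w-w^0)),\qquad g(w)=b^{-2}\int\frac{\hat\psi(\omega/b)}{\hat q(\omega)}e^{\mathrm i\langle\omega,w-w^0\rangle}\mathrm d\omega .$$
Then $\int g\,(q*\nu)\,\mathrm dw=\int\psi_b\,\mathrm d\nu$. Integration by parts in $\omega$ bounds $g$ and its derivatives up to order three by $Ce^{Cb}(1+\|w-w^0\|)^{-4}$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-R/2,R/2]^2$, is supported in $[-R,R]^2$, and has derivatives up to order three bounded by $C$. By Lemma 3 and (9),
$$\Big|\int\psi_b\,\mathrm d\nu\Big|\le\int|F|\,|\mathcal D(\chi g)|+\int|(1-\chi)g|\,|q*\nu|\le Ce^{Cb}s^2\big(\varepsilon+e^{-cs^2}\big).$$
Also $\int\psi_b\,\mathrm d\mu^W\le C/(sb)^2$ and $s^4(\varepsilon+e^{-cs^2})\le Ce^{-cL_s}$. Therefore
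$$\mu^V(\{w^0\})\le\int\psi_b\,\mathrm d\mu^V\le Cs^{-2}\big(b^{-2}+e^{Cb-cL_s}\big).$$
Choosing $b=1+c'L_s$ with a small constant $c'$ proves the lemma. ∎

### E. Proof of Lemma 5

We may assume $|S|\ge2$. In this proof, $x,j,k$ denote points of $S$, constants depend only on $\delta$, and $\lambda_0$ is chosen last. We repeatedly use that a disc of radius $r$ contains at most $C(1+r)^2$ points of $S$.

The *cell* of $k$ is the set of $y$ at which $f_k(y)$ is a maximal score. Let $\Sigma$ be the set of points lying in at least two cells. With a large constant $A_0$, define
$$\tau_k=1+\mathrm{dist}(Hk,\Sigma),\qquad b_k=\max_j\big\{f_j(Hk)-f_k(Hk)-A_0\|j-k\|\big\}\ge0 .$$
Note that $|\tau_k-\tau_x|\le\|k-x\|$. The new scores, whose multiplier is $\lambda/2$, are
$$f_k'=\tfrac12(f_k-b_k)+2\log\tau_k .$$
Fix $x$, and let $u_x,u_x'$ be its old and new risks. The new loss is
$$\ell_x'=\frac{b_x}2+\log\sum_k\omega_ke^{(f_k-f_x)/2},\qquad\omega_k=e^{-b_k/2}\Big(\frac{\tau_k}{\tau_x}\Big)^2\le(1+\|k-x\|)^2 .\tag{10}$$

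*Step 1: Symbols that are decoded poorly.* Let $j$ attain the maximum in $b_x$. Put $\Lambda=\mathbb E\,\ell_j(Hx+Z)$, $r_k=\|k-j\|$ and $\xi_k(z)=(f_k-f_j)(Hx+z)$. Then $u_x=\Lambda+b_x+A_0\|j-x\|$.

We have $\omega_k\le(1+\|j-x\|)^2(1+r_k)^2$ and $\sum_k(1+r_k)^{-3}\le C$. Hence (10) gives
$$u_x'\le b_x+\Big(\frac{A_0}2+2\Big)\|j-x\|+C+\mathbb E\max_k\Big\{\frac{\xi_k(Z)}2+5\log(1+r_k)\Big\}.$$
If $\xi_k(z)\le-\lambda r_k$, the term in braces is at most $0$ for $\lambda\ge10$. Otherwise $\xi_k\ge\lambda r_k$ on a half-plane at distance $\|z\|+2$ from the origin. In that case $\Lambda\ge r_kQ(\|z\|+2)$, so
$$\log(1+r_k)\le\log(1+\Lambda)+C(1+\|z\|^2).$$
Since $[\xi_k(z)]_+\le\ell_j(Hx+z)$, we obtain
$$u_x'-u_x\le-\Big(\frac{A_0}2-2\Big)\|j-x\|-\frac\Lambda2+5\log(1+\Lambda)+C,$$
with $C$ independent of $A_0$ and $\lambda$.

Choose $A_0$ so that the right-hand side is at most $-1$ whenever $j\ne x$. The same bound holds if $j=x$ and $\Lambda$ exceeds a constant $\Lambda_0$. It remains to treat $j=x$, so that $b_x=0$, with $u_x=\Lambda\le\Lambda_0$. We show that then $u_x'\le3\Lambda/4$.

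*Step 2: Three classes of competitors.* For $k\ne x$, write $\xi_k(z)=\lambda r_k(\langle n_k,z\rangle-t_k)$ with a unit vector $n_k$, and let $t=\min_kt_k$. Since $\Lambda_0\ge\Lambda\ge\lambda\delta\,\mathbb E[Z_1-t]_+$, we can make $t$ as large as we wish by increasing $\lambda_0$. In particular,
$$\tau_x=1+t,\qquad\Lambda\ge\lambda\delta e^{-t^2},\qquad\Lambda\ge\mathbb E\,\mathrm{sp}(\xi_k(Z)).\tag{11}$$
Partition $S\setminus\{x\}$ as follows:

- Class I: $t_k\ge16r_k$.
- Class II: $t_k<16r_k$ and $t_k^2\ge256\,t\,r_k$.
- Class III: all remaining $k$.

With $\nu_k=\log\omega_k+\xi_k/2$, subadditivity of $\log(1+\cdot)$ gives
$$u_x'\le\sum_{k\in\mathrm I\cup\mathrm{II}}\mathbb E\,\mathrm{sp}(\nu_k)+\mathbb E\log\Big(1+\sum_{k\in\mathrm{III}}e^{\nu_k}\Big).\tag{12}$$
In the next two steps, $\zeta$ denotes the standard normal coordinate $\langle n_k,Z\rangle$.

*Step 3: Class I.* Comparing $k$ with $x$ at the point $Hk$ gives $b_k\ge\lambda r_k(t_k-r_k)-A_0r_k$. For $\lambda\delta\ge A_0+4$, it follows that
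$$\nu_k\le\lambda r_k(\zeta/2+r_k-t_k).$$
Put $v=\min\{t_k,\lambda r_k\}$, which is at least $16r_k$ for $\lambda\ge16$.

For $\zeta\ge v/2$, we have $\nu_k\le\lambda r_k(\zeta-v/8-t_k)$ and $\varphi(\zeta)\le e^{-v^2/20}\varphi(\zeta-v/8)$. By (11), this range contributes at most $e^{-v^2/20}\Lambda$ to $\mathbb E\,\mathrm{sp}(\nu_k)$.

For $\zeta<v/2$, we have $\mathrm{sp}(\nu_k)\le e^{\lambda r_k(5v/16-t_k)}$, whereas (11) gives $\Lambda\ge\frac12e^{\lambda r_k(v/2-t_k)}Q(v/2)$. The ratio of these bounds is at most $2e^{-3v^2/16}/Q(v/2)\le Ce^{-v^2/20}$.

Since also $v\ge\min\{t,\lambda\delta\}$, for large $\lambda_0$ we get
$$\sum_{k\in\mathrm I}\mathbb E\,\mathrm{sp}(\nu_k)\le C\Lambda\,e^{-\min\{t,\lambda\delta\}^2/40}\sum_ke^{-6r_k^2}\le\frac{\Lambda}{12}.$$

*Step 4: Class II.* Here $t_k\ge16t$, and (10) gives $\nu_k\le\frac12\lambda r_k(\zeta-t_k+1)$. For $\zeta\le t_k/2$, this yields $\mathrm{sp}(\nu_k)\le e^{-t_k^2/8}$. For $\zeta>t_k/2$, it yields $\mathrm{sp}(\nu_k)\le\lambda r_k\zeta$. By (11),
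$$\mathbb E\,\mathrm{sp}(\nu_k)\le2\lambda r_ke^{-t_k^2/8}\le C\Lambda\,r_ke^{-t_k^2/16}\le C\Lambda\,r_ke^{-16tr_k}.$$
The sum over Class II is at most $\Lambda/12$ for large $t$.

*Step 5: A packing bound for Class III.* These points satisfy $r_k>t/16$. For $m\ge-3$, let $\mathcal A_m$ consist of those with $2^{m-1}t<r_k\le2^mt$, and ignore empty sets. We claim that
$$\sum_{k\in\mathcal A_m}\omega_k\le C4^m .\tag{13}$$
Consider the open disc of radius $\tau_k-1\le t+r_k$ about $Hk$. It avoids $\Sigma$.

For those $k$ with $Hk$ in their own cell, these discs are disjoint and lie within $t+2^{m+1}t$ of $Hx$. Comparing areas gives $\sum(\tau_k-1)^2\le C4^mt^2$ over these $k$.

For any other $k$ with $\tau_k\ge2$, the disc lies in the cell of some $k'\ne k$. Hence $b_k\ge\|k'-k\|(\lambda(\tau_k-1)-A_0)\ge\tau_k-1$. Thus $e^{-b_k/2}\tau_k^2\le C$ whenever $Hk$ is outside the cell of $k$.

Since $|\mathcal A_m|\le C4^mt^2$ and $\tau_x\ge t$, (13) follows.

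*Step 6: The contribution of Class III.* Define
$$g_m=\max_{k\in\mathcal A_m}(\langle n_k,Z\rangle-t_k),\qquad s_m=\lambda2^{m-1}t,\qquad T_m=16\cdot2^{m/2}t,\qquad\kappa_m=\frac{T_m}{s_m}=\frac{32\cdot2^{-m/2}}\lambda .$$
On $\mathcal A_m$ we have $\lambda r_k\ge s_m$ and $t_k\le T_m$. We first show that
$$\Pr[g_m\ge v+1/T_m]\ge c\Pr[g_m\ge v]\quad\text{for }v\le0 .\tag{14}$$
Let $t'=v+\min_{\mathcal A_m}t_k\le T_m$. If $t'\le1$, the left-hand side is at least $Q(2)$.

If $t'>1$, let $\Omega\subset\mathbb R^2$ be the set where $g_m\ge v$. Its dilation $(1+t'^{-2})\Omega$ lies in the set where $g_m\ge v+1/t'$. A change of variables and Jensen's inequality give
$$\Pr[Z\in(1+t'^{-2})\Omega]\ge\Pr[Z\in\Omega]\exp\Big(-\frac{3}{2t'^2}\,\mathbb E\big[\|Z\|^2\mid Z\in\Omega\big]\Big).$$
The variable $\|Z\|^2/2$ is standard exponential, and $\Pr[Z\in\Omega]\ge Q(t')$. So the conditional mean is at most $2+2\log(1/Q(t'))\le Ct'^2$. This proves (14).

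On the event $g_m\ge1/T_m$, we have $\ell_x(Hx+Z)\ge1/\kappa_m$. This event therefore has probability at most $\kappa_m\Lambda$. Iterating (14) gives
$$\Pr[s_mg_m/2\ge-y]\le C\kappa_m\Lambda\,e^{C\kappa_my}\quad\text{for }y\ge0 .\tag{15}$$
For $k\in\mathcal A_m$ we have $e^{\xi_k/2}\le e^{\ell_x/2}\min\{1,e^{s_mg_m/2}\}$. By (13),
$$\log\Big(1+\sum_{k\in\mathrm{III}}e^{\nu_k}\Big)\le\frac{\ell_x}2+\sum_m\log\big(1+C4^m\min\{1,e^{s_mg_m/2}\}\big).$$
By (15), the mean of the $m$-th summand is at most
$$C\kappa_m\Lambda\int_0^\infty e^{C\kappa_my}\min\{1,C4^me^{-y}\}\,\mathrm dy\le C(m+4)\kappa_m\Lambda,$$
where we used $(m+4)\kappa_m\le C/\lambda$. These bounds sum to at most $C\Lambda/\lambda\le\Lambda/12$.

Inserting Steps 3, 4 and 6 into (12) gives $u_x'\le\Lambda/2+3\Lambda/12=3\Lambda/4$. ∎

### F. Proof of Lemma 6

For complex $y$ with $\|\mathrm{Im}\,y\|\le1/A$, every term of the sum defining $f$ has argument in $[-1,1]$. Hence $f$ extends analytically to this region, with $|f(y)-f(\mathrm{Re}\,y)|\le2$. It follows that $|f(y)-f(Hx)|\le2+A\|\mathrm{Re}\,y-Hx\|$.

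Let $F(y)=(f(y)-f(Hx))\varphi(y-Hx)$. Shifting the contour bounds its Fourier transform by $CAe^{-\|\omega\|/A}$. Poisson summation then gives
$$\Big|h^2\sum_{y\in h\mathbb Z^2}F(y)-\int F\Big|\le CA\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-2\pi\|k\|/(Ah)}\le CAe^{-1/(Ah)}.$$
The lattice points outside the window contribute at most $CAe^{-r^2/4}$. The same argument for $\varphi$ gives $|Z_x-1|\le C(e^{-1/(Ah)}+e^{-r^2/4})$. Since $|\int F|\le CA$, dividing by $Z_x$ proves the error bound.

Finally, the left-hand side of (2) is at most $Z_x^{-1}$ times a Riemann sum for $\int\varphi(z)e^{\|z\|^2/4}\mathrm dz=2$. It is at most $3$ when $Ah$ is small and $r$ is large. ∎
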